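# Nearly narrowest confidence bands for finitely generated Gaussian mixtures from logarithmically many time series

Claude

*Autonomous unpublished manuscript*

**Abstract** A confidence band should contain a new time series with probability $1-\alpha$ and be as narrow as possible. Minimizing the width is **NP**-hard, envelope methods can need a number of observations linear in the series length $M$, and multimodal data call for several bands. We overcome these obstacles for Gaussian mixtures generated by $k$ unknown curves and $k$ unknown covariance matrices, with an arbitrary mixing distribution. This class contains all mixtures of $k$ Gaussian or Student processes, with no separation or smoothness assumption. For fixed $k$, $c$ and $\varepsilon$, we give a polynomial-time algorithm that turns $O(\log M)$ independent observations into a union of $c$ bands. It controls the family-wise error rate at $\alpha$ for every distribution. Within the class, with probability $1-\varepsilon$, its total width is at most $1+\varepsilon$ times the optimum at level $\alpha-\varepsilon$. Order $\log M$ observations are necessary for any constant ratio, even for one Gaussian. The constants, including the exponent of the running time, are very large.

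**Keywords** Confidence band · Time series · Family-wise error rate · Gaussian mixture · Approximation scheme

## 1 Introduction

A confidence band summarizes a collection of time series by a lower and an upper curve. A series that leaves the band at any time is flagged, and the probability of flagging a series from the same distribution is the *family-wise error rate* (FWER). Among bands with a given FWER, one wants the narrowest.

Korpela et al. (2014) formalized this as the *minimum width envelope* (MWE) problem: discard $K$ of $N$ series so that the envelope of the rest has the smallest area. They proved **NP**-hardness and gave a greedy heuristic. They left open whether restricted types of data admit an approximation ratio, and how to handle several modes. They also identified lack of data as a basic limitation.

To see this limitation, take series of length $M$ with independent continuous values. The envelope of $N$ of them contains a new one with probability $((N-1)/(N+1))^M$. For $M=253$, the length of the heart beats studied by Korpela et al., 90 % coverage takes about 4,800 series.

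A mixture model does not obviously help. Estimating even one Gaussian density takes order $M^2$ observations. Overlapping components cannot be recovered by clustering. Even for a known mixture, choosing the best bands is a nonconvex problem in $2M$ variables per band.

In this work we show that the bands can be learned without learning the mixture. Once a bounded number of factors of a Gaussian process are fixed, coverage becomes nearly all or nothing: a band that covers a small share of the remaining variation covers almost all of it after a slight widening. In that situation only pairs of time points matter, and $O(\log M)$ series describe all pairs.

The contributions are as follows, for a fixed number of generators, number of bands and accuracy:

1. A polynomial-size list of bands, computed from $O(\log M)$ observations, that approximately covers any given band at almost the same width (Theorem 6).
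2. An approximation scheme for unions of bands, with a small slack in the level, FWER control for every distribution, and tolerance to contamination (Theorem 3).
3. A corresponding scheme for the MWE problem on samples of size at least a constant times $M$ (Corollary 4).
4. A lower bound showing that the dependence of the sample size on $M$ is optimal (Theorem 5).

We first define the problem and state the results. We then present the algorithms, the FWER control procedure and the lower bound, and close with related work. The Gaussian lemmas are proved in the Appendix.

## 2 Problem definition

### 2.1 Minimum width regions

A time series is a vector in $\mathbb R^M$, with $M\ge2$. A *band* is a set $B=\prod_j[a_j,b_j]$. Its vector of interval lengths is $\operatorname{len}(B)=b-a$, and its *width* is $U(B)=\sum_j(b_j-a_j)$. The envelope $\operatorname{Env}(I)$ is the smallest band containing a set $I$ of series. A *$c$-region* is a union $R=B_1\cup\dots\cup B_c$ of bands, which may overlap, and $U(R)=\sum_i U(B_i)$.

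**Problem 1** *MWE with $c$ bands.* Given $N$ series and an integer $K$, find a $c$-region of minimum width that contains at least $N-K$ of them.

The case $c=1$ is the original MWE problem. Its statistical purpose is the following.

**Problem 2** *Minimum width region with FWER control.* Given $N$ independent series from an unknown distribution $P$, find a $c$-region $R$ of minimum width with $P(R)\ge1-\alpha$.

For a measure $G$, write
$$\mathrm{OPT}_c(G,\alpha)=\inf\{U(R): R\text{ is a }c\text{-region},\ G(R)\ge1-\alpha\}.$$
This optimum includes the choice of which modes to merge, which to discard, and how to divide the error rate among the rest.

### 2.2 The data model

A distribution is a *$k$-generated Gaussian mixture* if it arises as follows. Fix a subspace $V_0\subseteq\mathbb R^M$ of dimension at most $k$ and positive semidefinite matrices $\Sigma_1,\dots,\Sigma_k$ of any rank. Draw a latent pair $(m,v)\in V_0\times[0,\infty)^k$ from an **arbitrary** distribution, and then draw
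$$X\sim\mathcal N\Big(m,\ \sum_{t=1}^k v_t\Sigma_t\Big).$$

The class contains:

- every mixture of $k$ Gaussian distributions;
- every mixture of $k$ multivariate Student distributions, including Cauchy distributions;
- every random linear combination of $k$ template curves plus independent Gaussian noise, with any covariance and a random amplitude.

The number of modes is unrestricted, and no moments need exist. The algorithms are told only $k$.

### 2.3 Complexity of the problem

Our guarantees allow a small slack in the number of discarded series. This slack alone does not make the problem easy.

**Theorem 1** (Manurangsi 2018) *Assume the Small Set Expansion Hypothesis. For every $\delta>0$, it is **NP**-hard to distinguish bipartite graphs with $n$ vertices per side that contain a biclique with $(1/2-\delta)n$ vertices per side from those with no biclique with $\delta n$ vertices per side.*

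**Corollary 2** *Under the same hypothesis, for all fixed $\delta,C>0$, it is **NP**-hard to distinguish the following datasets with $N\ge CM$:*

- *discarding some $(1/4+\delta)N$ series leaves an envelope of width at most $(1/2+\delta)M$;*
- *discarding any $(1/2-\delta)N$ series leaves an envelope of width at least $(1-\delta)M$.*

*Proof* Take the $n\times n$ indicator matrix of non-edges, add $n$ zero rows, and repeat every row $\lceil C\rceil$ times. A large biclique gives the first case. After any $(1/2-\delta)N$ deletions, a zero row and at least $\delta n$ graph vertices remain. Every column of zero width is a common neighbor of those vertices, which gives the second case. □

Our main result shows that the model removes this barrier and needs very little data.

**Theorem 3** *For integers $k,c\ge1$ and $0<\varepsilon<\alpha<1$, there is a constant $C=C(k,c,\varepsilon)$ with the following property. Given $N\ge C\log M$ independent series from $P$, Algorithm 3 runs in time $NM^C$ and returns $R$, which is a $c$-region or the whole space.*

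*(a) For every $P$, a new series falls outside $R$ with probability at most $\alpha$. Moreover, $P(R)\ge1-\alpha$ with probability at least $1-\varepsilon$.*

*(b) If $P$ is a $k$-generated Gaussian mixture, then with probability at least $1-\varepsilon$,*
$$U(R)\le(1+\varepsilon)\,\mathrm{OPT}_c(P,\alpha-\varepsilon).$$

*(c) If $P=(1-\beta)P_0+\beta H$, where $P_0$ is $k$-generated, $H$ is arbitrary and $\beta<\alpha-\varepsilon$, then (b) holds with $\mathrm{OPT}_c((1-\beta)P_0,\alpha-\varepsilon)$ on the right.*

The algorithm does arithmetic, draws Gaussian variables and solves linear programs of polynomial size. We ignore rounding of real numbers. The constant from our proof is doubly exponential in a polynomial of $ck/\varepsilon$, so the theorem does not give a practical method.

**Corollary 4** *Let $0<2\varepsilon<\alpha<1$, and draw $N\ge C(k,c,\varepsilon)M$ independent series from a $k$-generated Gaussian mixture. With probability at least $1-\varepsilon$, Algorithm 3 returns a $c$-region that misses at most $\alpha N$ of them. Its width is at most $1+\varepsilon$ times the optimum of Problem 1 for $K=\lfloor(\alpha-2\varepsilon)N\rfloor$.*

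**Theorem 5** *Fix $c$ and $0<\varepsilon<\alpha<1$, and let $M$ be large. Suppose a procedure builds a $c$-region $R$ from $N\ge1$ series and controls the FWER at $\alpha$ for all centered Gaussians with independent coordinates. Then for one such $P$, with probability at least $1-\alpha-M^{-1/2}$,*
$$U(R)>\tfrac1{24}M^{1/(2N+2)}\,\mathrm{OPT}_c(P,\alpha-\varepsilon).$$

Some slack in the level is unavoidable for mixtures. If $P$ is supported on two curves and one has probability very close to $\alpha<1/2$, a sample of fixed size cannot tell whether a single band of width zero suffices.

## 3 Algorithms

### 3.1 Two properties of Gaussian time series

For $q\in[0,\infty)^M$, define
$$B\oplus q=\prod_j[a_j-q_j,b_j+q_j],\qquad |q|_1=\sum_jq_j,\qquad \|x\|_q=\inf\{\lambda\ge0:|x_j|\le\lambda q_j\ \text{for all }j\}.$$
We abbreviate $\|x\|_{\operatorname{len}(B)}$ to $\|x\|_B$. Inequalities between vectors are entrywise. The vector of standard deviations of a Gaussian $Z$ is $\sigma(Z)$. Since $\mathbb E|Z_j|\ge\sigma_j(Z)/2$ whatever the mean,
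$$\mathbb E\|Z\|_q\le\lambda\quad\Longrightarrow\quad\sigma(Z)\le2\lambda q.\tag{1}$$

For centered Gaussians, write $Z\trianglelefteq Z'$ if $\operatorname{Var}\langle\theta,Z\rangle\le\operatorname{Var}\langle\theta,Z'\rangle$ for all $\theta$ with **at most two** nonzero entries. The usual, stronger order on covariance matrices is written $\preceq$.

Throughout, $0<\eta\le1/10$, $\tau=\eta^{-1/2}$ and $\Gamma=\eta^{-2}$.

**Lemma 1** *Let $Z\trianglelefteq\lambda Z'$ with $\lambda\ge1$.*

*(a) For every $q$, $\mathbb E\|Z\|_q\le\lambda\,\mathbb E\|Z'\|_q$.*

*Suppose also that $\Pr(y+Z'\in B)\ge\eta$ for a fixed vector $y$. Then:*

*(b) $\mathbb E\|Z'\|_B\le\Gamma$, and $\|y-z\|_B\le\Gamma$ for every $z\in B$;*

*(c) with probability at least $1-\eta$,*
$$y+Z\in B\oplus\big((\lambda-1)\operatorname{len}(B)+3\lambda\tau\,\sigma(Z')\big).$$

Part (c) turns coverage $\eta$ into coverage $1-\eta$, at a cost proportional to the sum of the standard deviations. The next lemma makes this cost negligible by removing a number of factors that does not depend on $M$.

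**Lemma 2** *For every $\zeta>0$ there is an integer $d$ with the following property. Every centered Gaussian $Z$ with $\mathbb E\|Z\|_q\le1$ is a sum $Y+Z'$ of independent centered Gaussians, where $Y$ lies in a subspace of dimension at most $d$ and*
$$|\sigma(Z')|_1\le\zeta|q|_1 .$$

### 3.2 Fitting a band to small groups of series

A *tuple* is a list $x=(x_1,\dots,x_{2s})$ of $2s$ series. Let $\bar x$ be its mean, and put
$$x^\circ=\frac1{\sqrt{2s}}\sum_{i=1}^s g_i(x_{2i}-x_{2i-1}),$$
where the $g_i$ are independent standard normal variables. With the tuple held fixed, $\bar x+x^\circ$ is a Gaussian vector, which we call its *surrogate*.

**Lemma 3** *Let $X_i=m_i+\xi_i$ for $i\le2s$. Here the $m_i$ are fixed, and the $\xi_i$ are independent centered Gaussians with $\Sigma^-\preceq\operatorname{Cov}\xi_i\preceq\Sigma^+$. Let $Z^\pm\sim\mathcal N(0,\Sigma^\pm)$ and $\delta,\gamma\in(0,1)$.*

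*(a) If $s\ge C_0\delta^{-2}\log(M/\gamma)$ for an absolute constant $C_0$, then with probability at least $1-\gamma$ over the $\xi_i$,*
$$Z^-\trianglelefteq(1+\delta)X^\circ,\qquad \xi^\circ\trianglelefteq(1+\delta)Z^+,\qquad |\bar\xi_j|\le\sigma_j(Z^+)\ \text{ for all }j.$$

*(b) If the $m_i$ lie in a subspace of dimension at most $D$ and $\|m_i-m_{i'}\|_q\le p$ for all $i,i'$, then $\sigma(m^\circ)\le pq$ and $\mathbb E\|m^\circ\|_q\le p\sqrt D$.*

A surrogate can be sampled as often as we like. Algorithm 1 uses this to fit one band to several surrogates.

> **Algorithm 1** FIT
>
> **input**: at most $L$ tuples, with surrogates $S_1,S_2,\dots$
>
> 1. Let $\rho$ be the entrywise maximum of the vectors $\sigma(S_a)$.
> 2. For each $a$, draw $n=C_1(L,\eta)M$ independent copies $S_{a1},\dots,S_{an}$ of $S_a$.
> 3. Minimize $U(B_0)$ over bands $B_0$ and numbers $e_{ai}\ge0$, subject to $S_{ai}\in B_0\oplus e_{ai}\rho$ for all $a,i$, and $\frac1n\sum_ie_{ai}\le3$ for all $a$. This is a linear program.
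> 4. **return** $\widehat B=B_0\oplus6\rho$ and $\rho$.

**Lemma 4** *Let $C_1$ be large enough, and let $B'$ be a band with $\Pr(S_a\in B')\ge1/2$ for all $a$. With probability at least $1-\eta$, Algorithm 1 returns a band satisfying*
$$U(\widehat B)\le U(B')+12|\rho|_1,\qquad \Pr(S_a\in\widehat B)\ge1/4\ \text{ for all }a.$$

### 3.3 The list algorithm

We do not know which series belong together, so we try all possibilities. Tuples are subsets of a sample, listed in sample order. The outer loop of Algorithm 2 guesses a rough scale $u$ for each time point. The inner loop guesses the band.

> **Algorithm 2** LIST
>
> **input**: $k$, an accuracy $\varepsilon\in(0,1)$, and two samples of $N_1$ series each
>
> 1. Let $\mathcal L$ contain only the band $\{0\}$.
> 2. **for** all tuples $I_0,I_1,\dots,I_k$ from the first sample **do**
> 3. &emsp; Let $\widetilde B$ be the band returned by FIT$(I_1,\dots,I_k)$.
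> 4. &emsp; $u\leftarrow\operatorname{len}(\widetilde B)+\operatorname{len}(\operatorname{Env}(I_0))$
> 5. &emsp; **for** all nonempty families $\mathcal J$ of at most $L$ tuples from the second sample **do**
> 6. &emsp;&emsp; $(\widehat B,\rho)\leftarrow$ FIT$(\mathcal J)$
> 7. &emsp;&emsp; Add $B^+=\widehat B\oplus\big(\delta\operatorname{len}(\widehat B)+8\tau\rho+3\kappa u\big)$ to $\mathcal L$.
> 8. **return** $\mathcal L$

The parameters are chosen in the following order.

- Set $\eta=\varepsilon/(k+10)$.
- Choose $\delta,\zeta\in(0,1)$ small enough for Eq. (8) below, and set $\kappa=2k\Gamma\sqrt\delta/\eta$.
- Take $d$ from Lemma 2. Set $D=k(d+1)$ and $p=\kappa/(1+\sqrt D/\eta)$.
- Let $L\ge k$ bound the number of cells in Step 4 below.
- Set $s=\lceil C_2\log M\rceil$ for a large $C_2$, and $N_1=\lceil4sL/\eta\rceil$.

Apart from $s$ and $N_1$, these depend only on $k$ and $\varepsilon$. Each sample has at most $2^{N_1}=M^{O(1)}$ tuples, so the running time and the size of $\mathcal L$ are polynomial in $M$.

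### 3.4 Properties of the list algorithm

**Theorem 6** *Let the input series be independent with distribution $P=G+\beta H$, where $G=(1-\beta)P_0$, $P_0$ is $k$-generated, and $H$ is arbitrary. Fix any band $B$. With probability at least $1-\varepsilon$, the list $\mathcal L$ contains a band $B^+$ with*
$$G(B\setminus B^+)\le\varepsilon,\qquad U(B^+)\le(1+\varepsilon)U(B).$$

*Proof* Put $W=U(B)$. If $G(B)\le\varepsilon$, the band $\{0\}$ suffices, so assume $G(B)>\varepsilon$.

Call a series *clean* if it was drawn from $P_0$. Every event about a single series below includes the requirement that it is clean. We exhibit one successful pass through the loops.

We will select at most $2L+1$ tuples. Each consists of the first $2s$ series in a sample that satisfy an event of probability at least $\eta/L$. By the Chernoff bound and the choice of $N_1$, all these tuples exist except with probability $\eta$. We apply Lemma 3(a) at most $2L$ times with $\gamma=\eta/(2L)$, always conditionally on latent values. We apply Lemma 4 twice, and Eq. (4) fails with probability at most $\eta$. The total failure probability is therefore at most $5\eta\le\varepsilon$, and we assume that no failure occurs.

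*Step 1: bounding the latent values.* Let $\Theta$ be the set of pairs $(m,v)$ for which $\Pr(X\in B\mid m,v)\ge\eta$. Series in $B$ with latent value outside $\Theta$ have probability at most $\eta$. Hence $\Theta$ has probability at least $\varepsilon-\eta\ge\eta$. For each $t\le k$, choose a quantile $T_t\ge0$ with
$$\Pr(\Theta,\ v_t>T_t)\le\eta\le\Pr(\Theta,\ v_t\ge T_t).\tag{2}$$

Let $z$ be the center of $B$. By Lemma 1(a,b), every $(m,v)\in\Theta$ satisfies $\|m-z\|_B\le\Gamma$ and $\mathbb E\|\mathcal N(0,v_t\Sigma_t)\|_B\le\Gamma$. Define
$$\Sigma^*=\sum_{t:\,\Sigma_t\ne0}\big(\sup_\Theta v_t\big)\Sigma_t.$$
These suprema are finite. The matrix $\Sigma^*$ dominates every covariance arising from $\Theta$, and $\mathbb E\|\mathcal N(0,\Sigma^*)\|_B\le k\Gamma$.

*Step 2: a rough scale.* For $1\le t\le k$, select $I_t$ from the first sample using the event $\{\Theta,\ v_t\ge T_t\}$. Select $I_0$ using the event $\{X\in B\}$.

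Apply Lemma 3 to $I_t$ with $\Sigma^-=T_t\Sigma_t$ and $\Sigma^+=\Sigma^*$. Its surrogate is $S_t=\bar m+m^\circ+\bar\xi+\xi^\circ$. Bounding these four terms with Lemma 3, Lemma 1(a) and Eq. (1) gives
$$\mathbb E\|S_t-z\|_B\le\Gamma+2\Gamma\sqrt k+2k\Gamma+2k\Gamma\le7k\Gamma .$$
So the band $\{z\}\oplus14k\Gamma\operatorname{len}(B)$ contains each $S_t$ with probability at least $1/2$, and $\sigma(S_t)\le14k\Gamma\operatorname{len}(B)$. By Lemma 4, $U(\widetilde B)\le196k\Gamma W$, and $\widetilde B$ contains each $S_t$ with probability at least $1/4$.

Let $Z_t\sim\mathcal N(0,T_t\Sigma_t)$ be independent. The first comparison in Lemma 3(a) and Lemma 1(a,b) give $\mathbb E\|Z_t\|_{\widetilde B}\le2\Gamma$. Since $\operatorname{Env}(I_0)\subseteq B$, the vector $u$ on line 4 satisfies
$$|u|_1\le200k\Gamma W,\qquad \mathbb E\|Z_t\|_u\le2\Gamma.\tag{3}$$

The series in $I_0$ are independent draws from $G$ conditioned on $B$. Thus, except with probability $2M(1-\eta/(2D))^{2s}\le\eta$,
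$$G\big(X\in B,\ X_j\notin\operatorname{Env}(I_0)_j\big)\le\eta/D\quad\text{for all }j.\tag{4}$$
From now on we condition on the first sample and on $\widetilde B$.

*Step 3: moving factors into the latent value.* Apply Lemma 2 with $q=2\Gamma u$ to write $Z_t=Y_t+Z_t'$. Put $r=\sum_t\sigma(Z'_t)$, so that
$$|r|_1\le2k\Gamma\zeta|u|_1.\tag{5}$$

Consider a series with $v_t\le T_t$ for all $t$. Put $w_t=v_t/T_t\in[0,1]$, with $0/0=0$. Using fresh copies of the $Z_t$, we can represent this series as
$$X=y+\sum_t\sqrt{w_t}\,Z'_t,\qquad y=m+\sum_t\sqrt{w_t}\,Y_t .$$
The vector $y$ lies in a fixed subspace $V$ of dimension at most $D$. Regard $(y,w)$ as the new latent value. Given this value, $X\sim\mathcal N(y,\Sigma(w))$, where $\Sigma(w)=\sum_tw_t\operatorname{Cov}Z'_t$. For every $w\ge0$, the definition of $r$ and Eq. (3) give
$$\sigma\big(\mathcal N(0,\Sigma(w))\big)\le\sqrt{\max_tw_t}\;r,\qquad \mathbb E\|\mathcal N(0,\Sigma(w))\|_u\le2k\Gamma\sqrt{\max_tw_t}.\tag{6}$$
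In particular, if $\max_tw_t\le\delta$, this Gaussian has $u$-norm at most $\kappa$ with probability at least $1-\eta$.

*Step 4: a bounded number of cells.* There is a set $J$ of at most $D$ time points such that, for $x\in V$,
$$|x_j|\le u_j\text{ for all }j\in J\quad\Longrightarrow\quad\|x\|_u\le D.\tag{7}$$
Indeed, if $u$ is positive, choose among the functionals $x\mapsto x_j/u_j$ on $V$ a basis of maximum absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. For general $u$, add $1/i$ to every entry and take a set $J$ that occurs for infinitely many $i$.

Let $A$ be the event that $X\in B$ and the following conditions hold:

- $v_t\le T_t$ for all $t$;
- $\Pr(X\in B\mid y,w)\ge\eta$;
- $\|X-y\|_u\le2k\Gamma/\eta$;
- $X_j\in\operatorname{Env}(I_0)_j$ for all $j\in J$.

The first condition removes mass at most $(k+1)\eta$ from $B$, by Step 1. Each of the others removes at most $\eta$, using Eq. (6) for the third and Eq. (4) for the fourth.

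Any two values of $y$ that occur on $A$ differ by at most $(1+4k\Gamma/\eta)u_j$ at each $j\in J$. By Eq. (7), they all lie in a $u$-norm ball of radius $D(1+4k\Gamma/\eta)$ in a space of dimension at most $D$. Partition that ball into pieces of $u$-diameter at most $p$. Partition $[0,1]^k$ into cubes of side at most $\delta$.

A *cell* consists of the values $(y,w)$ in one piece and one cube that satisfy $\Pr(X\in B\mid y,w)\ge\eta$. The volume bound on covering numbers limits the number of cells to a constant $L=L(k,\varepsilon)$. Discard cells of probability below $\eta/L$. The series in $B$ whose latent value is in no remaining cell have $G$-mass at most $(k+5)\eta$. In particular, some cell remains.

For each remaining cell, select a tuple from the second sample with latent values in that cell. Let $\mathcal J$ be this family, and let $\widehat B$, $\rho$ and $B^+$ be the results of lines 6–7.

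*Step 5: the width of $B^+$.* Fix a remaining cell. Let $(y_0,w_0)$ be a point in it, and let $w^-$ be the lowest corner of its cube. Apply Lemma 3 to its tuple, with the latent vectors $y$ as the means $m_i$, and with
$$\Sigma^-=\Sigma(w^-),\qquad\Sigma^+=\Sigma(w_0+\delta\mathbf 1).$$
By Eq. (6), $\sigma(Z^+)\le2r$. Define three bands, none of which depends on the cell:
$$B_1=B\oplus(3\tau r+\kappa u),\quad B_2=B_1\oplus(\delta\operatorname{len}(B_1)+12\tau r),\quad B_3=B_2\oplus(2r+\kappa u).$$

Lemma 1(c) with $\lambda=1$ puts $\mathcal N(y_0,\Sigma(w_0))$ in $B\oplus3\tau r$ with probability at least $1-\eta$. Adding independent noise with covariance $\Sigma(\delta\mathbf 1)$ gives $\Pr(y_0+Z^+\in B_1)\ge1-2\eta$. Lemma 1(c) with $\lambda=1+\delta$ then gives $\Pr(y_0+\xi^\circ\in B_2)\ge1-\eta$.

The surrogate equals
$$(y_0+\xi^\circ)+\bar\xi+(\bar m-y_0+m^\circ).$$
Here $|\bar\xi_j|\le2r_j$. By Lemma 3(b), the last term has $u$-norm at most $p+p\sqrt D/\eta=\kappa$ with probability at least $1-\eta$. So $B_3$ contains the surrogate of every cell with probability at least $1-2\eta\ge1/2$.

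Lemma 3 also gives $\rho\le4r+\kappa u$, and Lemma 4 gives $U(\widehat B)\le U(B_3)+12|\rho|_1$. Adding up the paddings and using Eqs. (3) and (5), we obtain, for an absolute constant $C_3$,
$$
\begin{aligned}
U(B^+)&\le(1+2\delta)^2W+C_3\big(\tau|r|_1+\kappa|u|_1\big)\\
&\le\big[(1+2\delta)^2+200C_3k\Gamma(2k\Gamma\tau\zeta+\kappa)\big]W\ \le\ (1+\varepsilon)W.
\end{aligned}\tag{8}
$$
The last inequality holds once $\delta$ and $\zeta$ are small in terms of $k$ and $\varepsilon$. It does not involve $D$ or $L$, so the parameters can be chosen in the stated order.

*Step 6: the coverage of $B^+$.* Keep the same cell. By Lemma 4, its surrogate $\bar X+X^\circ$ lies in $\widehat B$ with probability at least $1/4$. Since $Z^-\trianglelefteq(1+\delta)X^\circ$, Lemma 1(c) gives
$$\Pr\Big(\bar X+Z^-\in\widehat B\oplus\big(\delta\operatorname{len}(\widehat B)+6\tau\rho\big)\Big)\ge1-\eta .$$

A new series with latent value $(y,w)$ in the cell has the form $y+Z^-+Z''$, where $Z''\sim\mathcal N(0,\Sigma(w-w^-))$. With probability at least $1-\eta$, we have $\|Z''\|_u\le\kappa$.

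It remains to compare $y$ with $\bar X$. We have $\Sigma^+-\Sigma^-\preceq\Sigma(2\delta\mathbf 1)$ and $\sigma(Z^-)\le2\rho$. Equations (1) and (6) therefore give $\sigma(Z^+)\le2\rho+\kappa u$. Hence
$$|y_j-\bar X_j|\le pu_j+\sigma_j(Z^+)\le2\rho_j+2\kappa u_j .$$
So the new series lies in $B^+$ with conditional probability at least $1-2\eta$. Together with Step 4, this yields $G(B\setminus B^+)\le(k+7)\eta\le\varepsilon$. □

## 4 Controlling the FWER

Checking the coverage of all bands at once takes order $M$ observations. Checking a list of polynomial size takes only order $\log M$.

> **Algorithm 3** FWER control
>
> **input**: $N$ series and $k,c,\alpha,\varepsilon$
>
> 1. Run LIST with accuracy $\varepsilon/(8c)$ on the first $2N_1$ series.
> 2. For each union of $c$ bands from $\mathcal L$, with repetitions allowed, compute the fraction of the remaining series that it contains.
> 3. **return** the narrowest union for which this fraction is at least $1-\alpha+\varepsilon/2$. If there is none, return $\mathbb R^M$.

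*Proof of Theorem 3* There are $M^{O(1)}$ unions, which gives the running time. Condition on the list. For large $C$, Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon/8$, every computed fraction is within $\varepsilon/8$ of its true value. On this event,
$$P(R)\ge1-\alpha+3\varepsilon/8.\tag{9}$$
The overall probability of missing a new series is thus at most $\alpha-3\varepsilon/8+\varepsilon/8\le\alpha$. This proves (a).

Part (b) is the case $\beta=0$ of (c). Put $G=(1-\beta)P_0$, and fix a $c$-region $R^*$ with $G(R^*)\ge1-\alpha+\varepsilon$. Apply Theorem 6 to each of its bands. With probability at least $1-\varepsilon/8$, the list yields a union $R^+$ with
$$U(R^+)\le(1+\varepsilon)U(R^*),\qquad P(R^+)\ge G(R^+)\ge1-\alpha+7\varepsilon/8 .$$
When the fractions are accurate, $R^+$ passes the test on line 3. Hence $U(R)\le(1+\varepsilon)U(R^*)$ with probability at least $1-\varepsilon/4$. Letting $U(R^*)$ decrease to the infimum completes the proof. □

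*Proof of Corollary 4* Unions of $c$ bands have VC dimension $O(cM\log(2c))$. For large $C$, with probability at least $1-\varepsilon/8$, all their sample frequencies are within $\varepsilon/8$ of their probabilities. The optimal region for $K=\lfloor(\alpha-2\varepsilon)N\rfloor$ then has probability at least $1-\alpha+\varepsilon$, so its width is at least $\mathrm{OPT}_c(P,\alpha-\varepsilon)$. The preceding proof gives the width bound. By Eq. (9), $R$ contains at least $(1-\alpha)N$ of the series. □

## 5 The number of observations needed

With fewer than order $\log M$ observations, some time points of high variance look quiet by chance. A valid band must then be wide at most time points.

*Proof of Theorem 5* Put $\lambda=M^{1/(2N+2)}$. Choose the standard deviations independently, with $\sigma_j=\lambda$ with probability $1/\lambda$ and $\sigma_j=1$ otherwise. The sum $\sum_j\sigma_j$ has mean at most $2M$ and variance at most $M\lambda$. It is therefore at most $3M$, except with probability $M^{-3/4}$.

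The band with edges $\pm2\sigma_j\sqrt{\log M}$ has error rate at most $2/M\le\alpha-\varepsilon$. Outside the exceptional event, it follows that
$$\mathrm{OPT}_c(P,\alpha-\varepsilon)\le12M\sqrt{\log M}.$$

For any observed values, the likelihood ratio of $\sigma_j=\lambda$ to $\sigma_j=1$ is at least $\lambda^{-N}$. Given the data, the $\sigma_j$ are thus independent, and each equals $\lambda$ with probability at least $\lambda^{-N-1}=M^{-1/2}$.

Suppose $U(R)\le\frac12\lambda M\sqrt{\log M}$. Then each band of $R$ has at least $M/2$ intervals of length at most $\lambda\sqrt{\log M}$. For large $M$, a Gaussian with standard deviation $\lambda$ misses such an interval with probability at least $M^{-1/4}$. Given the data and $R$, a new series therefore lies in $R$ with probability at most $c\exp(-M^{1/4}/2)$.

Consider the event that the inequality of the theorem fails and the new series lies in $R$. Averaged over the $\sigma_j$, its probability is at most $M^{-3/4}+c\exp(-M^{1/4}/2)\le M^{-1/2}$. The same bound holds for some fixed choice of the $\sigma_j$. Adding the probability of a miss, which is at most $\alpha$, proves the claim. □

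Without a model, logarithmic sample size is impossible. Let $P$ be uniform on a random set of $4N\le M$ coordinate unit vectors, so that a band of width $4N$ covers everything. A new series repeats an observed one with probability at most $1/4$, and otherwise it is uniform over the unobserved unit vectors. A band of width $W$ contains at most $W+1$ unit vectors. If $N=o(M)$, bands of width $O(N)$ thus have average coverage at most $1/4+o(1)$.

## 6 Related work

After Korpela et al. (2014), exact formulations of the MWE problem were given by Schüssler and Trede (2016) and Berg et al. (2017), without polynomial running time guarantees. Korpela et al. (2017) allowed a few violations per series. They also observed that envelopes of uniform data need about $2M/\alpha$ observations.

For arbitrary data, Tatti (2021) gave a $(\sqrt N+1)$-approximation that discards exactly $K$ series, and a reduction from minimum $k$-union. For the closely related problem of covering hyperedges by few vertices, Gollapudi et al. (2026) obtain size ratio $1+1/x$ when the uncovered mass may grow by a factor $1+x$. At our slack, that ratio is $\alpha/\varepsilon$. These results need no model. Under ours, the ratio becomes $1+\varepsilon$, also for several bands, and Corollary 2 indicates that some assumption is needed for this.

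In statistics, Scott and Nowak (2006) learn small sets of prescribed probability by empirical optimization. For bands, their approach uses a sample size at least linear in $M$ and requires solving the MWE problem. Gao et al. (2025) give efficient distribution-free algorithms that compete in volume with balls and unions of balls, using order $M^2$ observations.

For a single Gaussian, Freyberger and Rai (2018) study optimal bands. The multiplier bootstrap of Chernozhukov et al. (2017) approximates the probabilities of all bands from a number of observations polylogarithmic in $M$. Our surrogates are multiplier bootstraps, and that work is the closest precedent for our sample size. It does not treat the prediction of a single series from a mixture, or the optimization of unions of bands.

Several of our tools have earlier sources. Guessing which sample points belong together is standard in clustering (Bădoiu et al. 2002). Ashtiani et al. (2020) use it to learn mixtures of $k$ Gaussians in total variation, which takes about $kM^2$ observations. Lemma 3 is a variant of the lemma of Johnson and Lindenstrauss (1984). Algorithm 1 follows the idea of convex approximations to chance constraints (Nemirovski and Shapiro 2006). Lemma 2 is related to Sudakov minoration and to conditioning arguments that reduce average correlation (Raghavendra and Tan 2012). To our knowledge, Theorem 6 and the resulting approximation scheme are new.

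## 7 Conclusions

For Gaussian mixtures with a fixed number of generators, a nearly narrowest union of a fixed number of bands can be found in polynomial time, with an arbitrarily small fixed slack in the level. Order $\log M$ observations are sufficient and necessary. The modes need not be separated or identified, the tails may be heavy, and the FWER remains controlled when the model is wrong.

The main limitation is the size of the constants. It remains open whether the exponent of $M$ can be made independent of $k$, $c$ and $\varepsilon$, and whether the sample size can be polynomial in $ck/\varepsilon$. Another question is whether Corollary 4 extends to datasets with far fewer series than time points.

## 8 Appendix

### 8.1 Standard results

We use the following facts.

**Gaussian concentration** (Boucheron et al. 2013). A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\Pr(F\ge\mathbb EF+x)\le e^{-x^2/2}$. By Chebyshev's inequality,
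$$\Pr(F\le0)\ge\gamma\quad\Longrightarrow\quad\mathbb EF\le\gamma^{-1/2}.\tag{10}$$

**Sudakov–Fernique inequality** (Adler and Taylor 2007). If Gaussian vectors $\phi,\psi$ have equal means and $\operatorname{Var}(\phi_i-\phi_j)\le\operatorname{Var}(\psi_i-\psi_j)$ for all $i,j$, then $\mathbb E\max_i\phi_i\le\mathbb E\max_i\psi_i$.

**Singular values** (Davidson and Szarek 2001). For an $n\times2$ standard Gaussian matrix, the largest singular value has mean at most $\sqrt n+\sqrt2$. The smallest is at least $\sqrt n-\sqrt2-x$, except with probability $e^{-x^2/2}$.

**Uniform convergence** (Boucheron et al. 2013). For a class of VC dimension $\nu$, a sample of size $O((\nu+\log(1/\gamma))/x^2)$ estimates all probabilities within $x$, except with probability $\gamma$. Bands have VC dimension $2M$.

### 8.2 Proofs of the lemmas

*Proof of Lemma 1* For (a), apply the Sudakov–Fernique inequality to the variables $\pm Z_j/q_j$ and $\pm\lambda Z'_j/q_j$. If $q_j=0$, then either the right side is infinite or both coordinates vanish and can be omitted.

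For (b) and (c), put $\sigma=\sigma(Z')$. Coordinates with $\sigma_j=0$ satisfy all the claims, so we omit them. The bound on the Gaussian density gives $\sigma_j\le(b_j-a_j)/\eta$. Chebyshev's inequality gives $y\in B\oplus\tau\sigma$. Hence $\|y-z\|_B\le1+\tau/\eta\le\Gamma$.

Define
$$F(x)=\max_j\frac{\max\{y_j+x_j-b_j,\ a_j-y_j-x_j\}}{\sigma_j}.$$
Both $F(Z')$ and $F(Z/\lambda)$ are 1-Lipschitz functions of standard Gaussian vectors. By Eq. (10), $\mathbb EF(Z')\le\tau$, and so $\mathbb EF(Z')_+\le\tau+1$. Since $|Z'_j|\le b_j-a_j+(\tau+F(Z')_+)\sigma_j$, we get $\mathbb E\|Z'\|_B\le1+(2\tau+1)/\eta\le\Gamma$. This proves (b).

The Sudakov–Fernique inequality gives $\mathbb EF(Z/\lambda)\le\mathbb EF(Z')\le\tau$. Thus $F(Z/\lambda)\le2\tau$ with probability at least $1-\eta$. On that event,
$$y_j+Z_j\le b_j+(\lambda-1)(b_j-y_j)+2\lambda\tau\sigma_j\le b_j+(\lambda-1)(b_j-a_j)+3\lambda\tau\sigma_j .$$
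The lower edge is handled in the same way. □

*Proof of Lemma 2* Omit coordinates with $q_j=0$, where $Z_j=0$. Write $Z_j=\langle f_j,g\rangle$ with $g$ a standard Gaussian vector. From $\mathbb E|Z_j|\le q_j$ we get $\langle f_j,f_j\rangle\le2q_j^2$. So the matrix $\sum_jf_jf_j^{\mathsf T}/q_j$ has trace at most $2|q|_1$.

Let $\Pi$ project onto the orthogonal complement of its top $d$ eigenvectors, with $\Pi=0$ if there are at most $d$. Put $Z'_j=\langle f_j,\Pi g\rangle$ and $Y=Z-Z'$. These are independent, and $Y$ has rank at most $d$. The remaining eigenvalues are at most $2|q|_1/d$. For each Euclidean unit vector $x$, the Cauchy–Schwarz inequality gives
$$\sum_j|\langle f_j,\Pi x\rangle|\le|q|_1^{1/2}\Big(\sum_j\langle f_j,\Pi x\rangle^2/q_j\Big)^{1/2}\le|q|_1\sqrt{2/d}.$$

Consequently $F=\sum_j(|Z'_j|-2q_j)_+$ is $|q|_1\sqrt{2/d}$-Lipschitz in $g$. Jensen's inequality gives $\mathbb E\|Z'\|_q\le1$, so $F=0$ with probability at least $1/2$. By Eq. (10), $\mathbb EF\le2|q|_1/\sqrt d$.

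Put $\Lambda=4/\zeta$ and $\omega=\Pr(|\mathcal N(0,1)|\ge\Lambda)$. Bounding each term of $F$ from below gives
$$\mathbb EF\ge\omega\big(\Lambda|\sigma(Z')|_1-2|q|_1\big).$$
With $d=\lceil\omega^{-2}\rceil$, the two bounds yield $|\sigma(Z')|_1\le4|q|_1/\Lambda=\zeta|q|_1$. □

*Proof of Lemma 3* For (a), fix two time points and restrict all vectors and covariances to them. Let $\Delta$ be the $s\times2$ matrix with rows $(X_{2i}-X_{2i-1})/\sqrt2$. Then $\operatorname{Var}\langle\theta,X^\circ\rangle$ is the squared Euclidean length of $\Delta\theta$, divided by $s$. The rows are independent Gaussians with covariances between $\Sigma^-$ and $\Sigma^+$.

Write $\Delta=\Delta_0+Q(\Sigma^-)^{1/2}$, where $Q$ is a standard Gaussian matrix independent of $\Delta_0$. Condition on $\Delta_0$, and project onto an $(s-2)$-dimensional subspace orthogonal to its columns. This removes $\Delta_0$ and leaves a standard Gaussian matrix in place of $Q$. Except with probability $e^{-x^2/2}$, the length of $\Delta\theta$ is therefore at least
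$$(\sqrt{s-2}-\sqrt2-x)\sqrt{\theta^{\mathsf T}\Sigma^-\theta}\qquad\text{for all }\theta .$$

The noise part of $\Delta$ can be written as $Q'(\Sigma^+)^{1/2}$, where $Q'$ has independent centered Gaussian rows with covariance at most the identity. Adding independent noise makes $Q'$ standard. By Jensen's inequality, its largest singular value thus has mean at most $\sqrt s+\sqrt2$. By concentration, it exceeds $\sqrt s+\sqrt2+x$ with probability at most $e^{-x^2/2}$.

Take $x=\delta\sqrt s/4$ and a union bound over pairs of time points. This proves both comparisons. Finally, $\operatorname{Var}\bar\xi_j\le\sigma_j(Z^+)^2/(2s)$, so the bounds on the means fail with probability at most $2Me^{-s}$.

For (b), the bound on $\sigma(m^\circ)$ follows from the definition. The vector $m^\circ$ is a linear image of a standard Gaussian vector $g$ in $\mathbb R^D$. Hence $|m_j^\circ|$ is at most $pq_j$ times the Euclidean length of $g$, whose mean is at most $\sqrt D$. □

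*Proof of Lemma 4* Write $B'=\prod_j[a'_j,b'_j]$. If $\rho_j=0$, every surrogate is constant at time $j$, with a value in $[a'_j,b'_j]$. If this holds for all $j$, the lemma is immediate. Otherwise, for a surrogate $S$, put
$$F=\max_{j:\,\rho_j>0}\ \max\{S_j-b'_j,\ a'_j-S_j\}/\rho_j .$$
We have $\operatorname{Var}F\le1$, and $\mathbb EF\le\sqrt2$ by Eq. (10). Hence $\mathbb EF_+^2\le3$. By Chebyshev's inequality, the average of $F_+$ over $n$ copies exceeds $3$ with probability at most $3/n$. So, except with probability $3L/n$, the band $B'$ is feasible for the linear program. This gives the width bound.

In any feasible solution, at least half of the $e_{ai}$ are at most $6$ for each $a$. Thus $\widehat B$ contains at least half of the copies of each surrogate. For large $C_1$, uniform convergence over bands gives $\Pr(S_a\in\widehat B)\ge1/4$ for all $a$, with total failure probability at most $\eta$. □
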